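# SHARP LIMIT THEOREMS FOR THE UNIFORM EMPIRICAL PROCESS INDEXED BY INTERVALS UNDER $k$-WISE INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

We determine how far independence can be weakened in the interval theorems of Shorack and Wellner. Let $a_n\to0$ and $L=\log(1/a_n)$, suppose that $L/(na_n)$ has a finite limit, and let the sample be $k$-wise independent with $k\sim\kappa L$. We find all possible constant limits in probability of the normalized oscillation modulus at length $a_n$. They form an explicit interval. The upper half of the classical law holds for all such samples exactly when $\kappa\ge\kappa_*$, and the lower half exactly when $\kappa\ge2\kappa_*$. In the Gaussian range $\kappa_*=1$, and $\kappa_*$ is also explicit for lengths $\varepsilon n^{-1}\log n$. Both ends of the interval are attained by examples. As an application we obtain the exact range of the maximum load under $k$-wise independent hashing in the same regime.

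*Key words and phrases.* Oscillation modulus, limited independence, Bennett's inequality, Charlier polynomials, local lemma.

## 1. The main results

Let $\xi_{n1},\dots,\xi_{nn}$, $n\ge1$, be a triangular array of Uniform$(0,1)$ rv's. Call it a *$k_n$-wise array* if any $k_n$ of the rv's in row $n$ are independent. Nothing is assumed about the joint law of different rows. For an interval $C=(t,t']\subset[0,1]$ of length $|C|$, let $N(C)$ count the points of row $n$ in $C$, and put $U_n(C)\equiv n^{-1/2}(N(C)-n|C|)$. Define

$$\omega_n(a)\equiv\sup_{|C|\le a}|U_n(C)|,\qquad T_n(\varepsilon)\equiv\sup_{|C|\ge\varepsilon n^{-1}\log n}\frac{|U_n(C)|}{(|C|\log n)^{1/2}}.\tag{1.1}$$

For independent observations, Shorack and Wellner (1982) proved that $\limsup T_n(\varepsilon)<\infty$ a.s. (their Theorem 1.3), and they characterized weighted convergence over the same intervals (their Theorem 1.2). The exact constants for $\omega_n$ are due to Stute (1982) and to Mason, Shorack and Wellner (1983).

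The exponential bounds behind these results concern one sample size at a time, so it makes sense to ask how much independence a row must have. The question needs arrays: a single sequence whose first $n$ terms are $k_n$-wise independent, with $k_n\to\infty$, is independent.

We drop the subscript $n$ and write $\mu\equiv na$ and $s\equiv(\mu L)^{1/2}$. Our regime is

$$a\to0,\qquad L\to\infty,\qquad (L/\mu)^{1/2}\to b\in[0,\infty),\qquad k/L\to\kappa\in(0,\infty).\tag{1.2}$$

Let $h(x)\equiv x\log x-x+1$. Bennett's (1962) exponent is $I(z)\equiv b^{-2}h(1+bz)$, read as $z^2/2$ when $b=0$. For $v>0$ set

$$(c(v),w(v))\equiv\begin{cases}(bv/2,\ (2v)^{1/2})&\text{if } b^2v\le2,\\ (bv-1/b,\ 2/b)&\text{if } b^2v>2,\end{cases}\qquad \zeta(v)\equiv c(v)+w(v).\tag{1.3}$$

The function $\zeta$ is continuous and increases from $0$ to $\infty$. With $A(y)\equiv\operatorname{arccosh}(y\vee1)$, put

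$$R(\kappa,z)\equiv\int_0^\kappa A\Big(\frac{z-c(v)}{w(v)}\Big)\,dv,\qquad z\ge0.\tag{1.4}$$

This is continuous in $(b,\kappa,z)$ and increases strictly to $\infty$ in $z$. By Lemma 3.1 it equals $I(z)$ for $z\le\zeta(\kappa)$ and is smaller for $z>\zeta(\kappa)$. Define positive numbers $z_*,\kappa_*,z^+,z^-$ by

$$I(z_*)=1,\qquad\zeta(\kappa_*)=z_*,\qquad R(\kappa,z^+)=1,\qquad z^-\equiv\zeta(\kappa/2)\wedge z_*.\tag{1.5}$$

We write $z_b^\pm(\kappa)$ when the parameters matter.

*Limit theorems for the modulus.* Put

$$\Omega_n\equiv\frac{\omega_n(a)}{(aL)^{1/2}},\qquad\Lambda_n\equiv\max_{1\le i\le1/a}\frac{U_n((i-1)a,ia]}{(aL)^{1/2}}.$$

**THEOREM 1.1.** *Suppose (1.2) holds with $L=\log(1/a)$. Then every $k$-wise array satisfies*

$$z^--o_p(1)\le\Lambda_n\le\Omega_n\le z^++o_p(1).\tag{1.6}$$

*For each $z\in[z^-,z^+]$ there is a $k$-wise array with $\Lambda_n\to_pz$ and $\Omega_n\to_pz$.*

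Independent rows give the limit $z_*$. By (1.5),

$$z^+=z_*\iff\kappa\ge\kappa_*,\qquad\qquad z^-=z_*\iff\kappa\ge2\kappa_*.\tag{1.7}$$

Thus it takes exactly twice as much independence to force the classical oscillations as to exclude larger ones.

REMARK ON $b=0$. Here $z_*=2^{1/2}$ is Lévy's constant, $\kappa_*=1$, and $z^-=(\kappa\wedge2)^{1/2}$. For $\kappa<1$, integration of (1.4) gives $z^+=(2\kappa)^{1/2}\cosh t$, where $t>0$ solves $\kappa(t+e^{-t}\cosh t)=1$.

REMARK ON $a=\varepsilon n^{-1}\log n$. Here $b=\varepsilon^{-1/2}$. If $\beta>1$ solves $h(\beta)=1/\varepsilon$, then $z_*=\varepsilon^{1/2}(\beta-1)$ and

$$\kappa_*=\begin{cases}2\varepsilon(\beta^{1/2}-1)^2&\text{if }\beta\le4,\\ \varepsilon(\beta-2)&\text{if }\beta>4.\end{cases}\tag{1.8}$$

The change of formula occurs because counts are integers.

*The theorems of Shorack and Wellner.* The next result treats all lengths above the cutoff together.

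**THEOREM 1.2.** *Let $\varepsilon>0$, $b=\varepsilon^{-1/2}$ and $k/\log n\to\kappa\in(0,\infty)$. Put $\bar z\equiv\max_{0\le b'\le b}z_{b'}^+(\kappa)$.*

(i) *Every $k$-wise array has $T_n(\varepsilon)\le\bar z+o_p(1)$, and some $k$-wise array has $T_n(\varepsilon)\to_p\bar z$.*

(ii) *$T_n(\varepsilon)\to_pz_*$ for every $k$-wise array if and only if $\kappa\ge2\kappa_*$.*

We do not determine the smallest possible limit of $T_n(\varepsilon)$ when $\kappa<2\kappa_*$.

If constants are ignored, there is a single threshold. Call $q$ *admissible* if it is positive, continuous and nondecreasing on $(0,\frac12]$, and $q^2(t)/(t\log(1/t))\to\infty$ as $t\downarrow0$.

**THEOREM 1.3.** *For integers $1\le k_n\le n$ the following are equivalent.*

(i) $\liminf k_n/\log n>0$.

(ii) *$\limsup T_n(\varepsilon)<\infty$ a.s. for every $k_n$-wise array and every $\varepsilon>0$.*

(iii) *Whenever a $k_n$-wise array and a Brownian bridge $U$ satisfy $\sup_C|U_n(C)-U(C)|\to_p0$, we have*

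$$\sup_{\varepsilon n^{-1}\log n\le|C|\le1/2}\frac{|U_n(C)-U(C)|}{q(|C|)}\to_p0$$

*for every admissible $q$ and every $\varepsilon>0$.*

*Inequalities.* In the next two results $L$ is any sequence satisfying (1.2), and $|C|=a$.

**INEQUALITY 1.1.** *For $z>0$, with the supremum taken over $k$-wise arrays,*

$$\sup P(|N(C)-\mu|\ge zs)=\exp\{-L\,R(\kappa,z)+o(L)\}.\tag{1.9}$$

Let $\mathscr P_k$ be the linear span of the bounded Borel functions that depend on at most $k$ observations.

**INEQUALITY 1.2.** *Let the observations be independent and let $z>\zeta(\kappa)$. There is a $\gamma>0$ such that, for all large $n$ and all $Q\in\mathscr P_k$,*

$$E(|Q|;\ |N(C)-\mu|\ge zs)\le e^{-\gamma L}E|Q|.\tag{1.10}$$

The closest earlier work concerns a single count. Schmidt, Siegel and Srinivasan (1995) gave amounts of independence sufficient for Chernoff bounds. Skorski (2022) obtained moment bounds sharp up to constants, and Bun and Steinke (2014) proved lower bounds on $k$ of the right order. Such results do not locate the thresholds (1.7). For example, when $b=0$, Markov's inequality for central moments gives the upper half of Lévy's law only for $\kappa\ge2$.

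Bounding a tail by a squared orthogonal polynomial is the classical Chebyshev–Markov method, and we claim no novelty for that step. For its use with $k$-wise independent bits see Benjamini, Gurel-Gurevich and Peled (2012) and Peled, Yadin and Yehudayoff (2011); the latter also deal with integer nodes. For related bounds on codes see Ashikhmin, Barg and Litsyn (2001).

Inequality 1.2 is a restricted range inequality in the sense of Mhaskar and Saff (1985). Its proof uses mixtures of arcsine laws as in Kuijlaars and Van Assche (1999), subject to the lattice constraint of Rakhmanov (1996). Our example attaining $z^-$ uses the induction of Erdős and Lovász (1975). Restoring moments by mixing in a compensating law is a device found in Pătraşcu and Thorup (2016).

## 2. An application

Place $n$ balls in $m=m_n$ bins so that the bins of any $k$ balls are independent and uniform. Let $M_n$ be the largest load. For full independence see Raab and Steger (1998), and for lower bounds on its order under limited independence see Knudsen and Stöckel (2015).

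**THEOREM 2.1.** *Suppose $m\to\infty$, $(m\log m)/n\to b^2<\infty$ and $k/\log m\to\kappa\in(0,\infty)$. The constants that occur as limits in probability of*

$$\frac{M_n-n/m}{((n/m)\log m)^{1/2}}\tag{2.1}$$

*are exactly the points of $[z^-,z^+]$.*

PROOF. Identify the bins with consecutive intervals of length $a=1/m$, and give each ball an independent uniform position in its bin. This produces a $k$-wise array for which (2.1) equals $\Lambda_n$. Conversely, every $k$-wise array gives such a placement. Apply Theorem 1.1. □

## 3. Proof of the inequalities

We also need the integral obtained by using the first line of (1.3) for all $v$:

$$S(\kappa,z)\equiv\int_0^\kappa A\Big(\frac{z-bv/2}{(2v)^{1/2}}\Big)dv.$$

**LEMMA 3.1.** *For $1+by\ge0$ let $v_y\equiv\inf\{v>0:|y-c(v)|\le w(v)\}$. Then*

$$\int_0^{v_y}A\Big(\frac{|y-c(v)|}{w(v)}\Big)dv=I(y).\tag{3.1}$$

*Also*

$$S(\kappa,z)=I(z)\quad\text{if }\ 0\le z\le(2\kappa)^{1/2}+b\kappa/2.\tag{3.2}$$

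*If $b>0$ and $y>-1/b$, then, integrating over those $v$ for which the bracket is positive,*

$$\frac1\pi\int[w(v)^2-(y-c(v))^2]^{-1/2}\,dv=\frac1b.\tag{3.3}$$

PROOF. Let $b>0$; the case $b=0$ follows by continuity. Put $\sigma\equiv(1+by)^{1/2}$. Substitute

$$u=\frac{\sigma^2+1-b^2v/2}{2\sigma}\ \text{ for } b^2v\le2,\qquad u=\frac{\sigma^2-b^2v}{2}\ \text{ for } b^2v>2.$$

Then $|(y-c)^2-w^2|^{-1/2}dv$ becomes $|u^2-1|^{-1/2}|du|$ multiplied by $2/b$ in the first range and by $1/b$ in the second. In the first range $u$ decreases from $\cosh\log\sigma$ to $\sigma/2$. In the second it decreases from $2(\sigma/2)^2-1$ to $-\infty$.

Both sides of (3.1) vanish at $y=0$. By Tonelli's theorem, the derivative of the left side with respect to $|y|$ is the integral of the above differential over $u>1$. For $\sigma\le2$ this is $(2/b)|\log\sigma|$. For $\sigma>2$ it is

$$\frac2b\Big(\log\sigma-\operatorname{arccosh}\frac\sigma2\Big)+\frac1b\operatorname{arccosh}\Big(\frac{\sigma^2}2-1\Big)=\frac2b\log\sigma.$$

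In both cases it equals $|I'(y)|$, which proves (3.1). Using the first substitution for all $v$ gives (3.2).

The integral over $|u|<1$ is $\pi/b$ when $\sigma\ge2$. When $\sigma<2$ it is $(2/b)\arccos(\sigma/2)+(1/b)(\pi-2\arccos(\sigma/2))$, which is again $\pi/b$. □

Let $\rho(x)$ and $\varpi(x)$ be the Binomial$(n,a)$ and Poisson$(\mu)$ mass functions. The ratio $\rho(x)/\varpi(x)$ is the Poisson$(n-\mu)$ mass at $n-x$ divided by the Poisson$(n)$ mass at $n$. Stirling's formula therefore gives

$$\rho(x)\le(1+o(1))\varpi(x)\quad\text{uniformly in }x.\tag{3.4}$$

In the same way, for independent observations the joint mass function of the counts in two disjoint intervals of length $a$ is at most $(1+o(1))\varpi\otimes\varpi$. For integers $x=\mu+ys\ge0$ with $y$ bounded, we also have

$$\rho(x)=(1+o(1))e^{O(aL)}\varpi(x)\ge\mu^{-1/2}\exp\{-LI(y)-o(L)\}.\tag{3.5}$$

In (3.5) and in the next lemma, $I,c,w,\zeta$ are formed with $b_n\equiv(L/\mu)^{1/2}$ in place of $b$, except that the hypothesis $z>\zeta(\kappa)$ refers to the limit $b$. Put

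$$G(y)\equiv\int_0^{k/L}A\Big(\frac{|y-c(v)|}{w(v)}\Big)dv.$$

**LEMMA 3.2.** *Assume (1.2) and fix $z>\zeta(\kappa)$. For integers $x=\mu+ys\in[0,n]$ with $|y|\ge z$ there are numbers $K(x)=\exp\{LG(y)+o(L)\}$, with $o(L)$ uniform in $x$, such that every polynomial $Q$ of degree at most $k$ satisfies*

$$|Q(x)|\le K(x)\sum_{|j-\mu|<zs}|Q(j)|\rho(j).\tag{3.6}$$

*Moreover, for some $\gamma>0$ and all large $n$,*

$$\sum_{|x-\mu|\ge zs}K(x)\rho(x)\le e^{-\gamma L}.\tag{3.7}$$

PROOF. Let $\nu$ be the integral, over $0<v\le k/L$, of the arcsine laws on $[c(v)-w(v),c(v)+w(v)]$. It has mass $k/L$, and by (3.3) its density is at most $1/b_n$. Its support is an interval $J$ on which $y\ge-1/b_n$ and $|y|\le\zeta(k/L)$. The formula for the logarithmic potential of an arcsine law gives

$$\text{(a)}\qquad\int\log|y-t|\,\nu(dt)=G_0+G(y),\qquad G_0\equiv\int_0^{k/L}\log\frac{w(v)}2\,dv.$$

By (3.1), $G\ge I$ on $J$.

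Let $y_0<\dots<y_k$ divide $J$ into $k$ intervals of mass $1/L$. Consecutive points are at least $b_n/L=1/s$ apart. For an integer $0\le t<\mu^{1/2}$, take the nodes $x_i\equiv\lfloor\mu+sy_i\rfloor+t$. For large $n$ they lie in $[0,n]$ and satisfy $|x_i-\mu|<zs$.

If $|i-j|=r$, then $|x_i-x_j|\ge r$, and hence $|x_i-x_j|\ge s|y_i-y_j|\,r/(r+1)$. Comparing a sum with an integral on each side of $y_i$, we get from (a)

$$\text{(b)}\qquad\prod_{j\ne i}|x_i-x_j|\ge(k+1)^{-2}s^k\exp\{L(G_0+I(y_i))\}.$$

Since $y$ stays a positive distance from $J$, we have $|x-x_j|=s|y-y_j|(1+O(L^{-1/2}))$. Also $\log|y-\cdot|$ is monotone on $J$ with bounded oscillation. Thus

$$\text{(c)}\qquad\prod_{j\ne i}|x-x_j|\le s^k\exp\{L(G_0+G(y))+O(L^{1/2})\}.$$

Lagrange interpolation with (b) and (c) yields

$$|Q(x)|\le e^{LG(y)+o(L)}\sum_ie^{-LI(y_i)}|Q(x_i)|.$$

Averaging over $t$ and applying (3.5) gives (3.6).

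For (3.7), fix $\kappa'>\kappa$ so close to $\kappa$ that $\zeta(\kappa')$ stays below, and bounded away from, $z$. If $|y|\ge z$ and $1+b_ny\ge0$, then $v_y\ge\kappa'$. So by (3.1), for some $\gamma'>0$,

$$I(y)-G(y)\ge\int_{k/L}^{\kappa'}A\Big(\frac{|y|-c(v)}{w(v)}\Big)dv\ge\gamma'\log(2+|y|).$$

Cut $\{|y|\ge z\}$ into intervals of length $1/L$. By (a), $LG$ varies by $O(1)$ on each. By Chernoff's bound, each has binomial probability at most $e^{-LI(y)}$, where $y$ is its endpoint nearest to $0$. The sum in (3.7) is therefore at most $e^{o(L)}\sum_{i\ge0}(2+z+i/L)^{-\gamma'L}$, which is exponentially small in $L$. □

PROOF OF INEQUALITY 1.1. In a $k$-wise array, a polynomial of degree at most $k$ in the counts has the same mean as under independence.

The monic Charlier polynomials are orthogonal for $\varpi$, have squared norms $j!\mu^j$, and satisfy

$$q_{j+1}(x)=(x-\mu-j)q_j(x)-j\mu\,q_{j-1}(x).$$

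Write $p_j\equiv q_j/(j!\mu^j)^{1/2}$. Suppose $|x-\mu|\ge\Delta\ge m+2(m\mu)^{1/2}$. For $0\le u\le m$ let $t_u$ be the larger root of $t^2-(\Delta-u)t+u\mu=0$. It decreases in $u$, so induction in the recurrence gives $|q_{j+1}(x)/q_j(x)|\ge t_j$ for $j<m$. Using $m!\le e\,m^{1/2}(m/e)^m$, we obtain

$$p_m(x)^2\ge\frac1{e\,m^{1/2}}\exp\Big\{2\int_0^mA\Big(\frac{\Delta-u}{2(u\mu)^{1/2}}\Big)du\Big\}.\tag{3.8}$$

The same induction shows that the zeros of $p_1,\dots,p_m$ are at most $\mu+m+2(m\mu)^{1/2}$.

Take $\Delta=zs$ and $m=\lfloor vL/2\rfloor$, where $v<\kappa$ and $(2v)^{1/2}+bv/2<z$. The exponent in (3.8) is $LS(v,z)+o(L)$. Apply Markov's inequality and (3.4), and then let $v$ increase as far as allowed. This gives

$$P(|N(C)-\mu|\ge zs)\le\exp\{-LS(\kappa,z)+o(L)\}.\tag{3.9}$$

If $b^2\kappa\le2$ or $bz\le3$, then $S=R$ and the upper bound is proved.

Otherwise the lower tail is empty. Take $v\in(2/b^2,\kappa)$ with $\zeta(v)<z$. Put $m=\lfloor\mu\rfloor$, $\alpha=\lfloor vL\rfloor-2m$ and $\tau=v-2/b^2$. With $(x)_\alpha$ the falling factorial,

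$$\mu^{-\alpha}(x)_\alpha\varpi(x)=\varpi(x-\alpha).\tag{3.10}$$

Hence $\mu^{-\alpha}(x)_\alpha p_m(x-\alpha)^2$ has $\varpi$-mean one. It has degree at most $k$ and is nonnegative on the nonnegative integers. For $x\ge\mu+zs$, (3.8) shows that its logarithm is at least $L$ times

$$\int_0^\tau\log(1+bz-b^2t)\,dt+R(2/b^2,z-b\tau)+o(1).$$

The integral equals $I(z)-I(z-b\tau)$. By (3.1),

$$I(z)-R(v,z)=\int_v^\infty A\Big(\frac{z-c(u)}{w(u)}\Big)du,$$

which depends only on $z-bv$ when $v\ge2/b^2$. So the preceding expression is $R(v,z)+o(1)$. Markov's inequality, followed by letting $v$ increase, completes the upper bound.

For $z\le\zeta(\kappa)$, independent observations give the lower bound by (3.5). For $z>\zeta(\kappa)$, put $x=\lceil\mu+zs\rceil$. By (3.6) and the Hahn–Banach theorem there is a function $f$ with $|f|\le1$ such that $Q(x)/K(x)=\sum_jf(j)Q(j)\rho(j)$ for all $Q$ of degree at most $k$. Then

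$$(1-f)\rho+K(x)^{-1}\delta_x\tag{3.11}$$

is a probability law on $\{0,\dots,n\}$ with the same first $k$ moments as $\rho$. Its mass at $x$ is at least $\exp\{-LR(\kappa,z)-o(L)\}$.

Draw $N(C)$ from this law and choose that many labels uniformly at random. Place these points independently and uniformly in $C$, and the others likewise in its complement. The law of any $k$ points depends only on the first $k$ moments of $N(C)$, so this is a $k$-wise array. □

Comparing (1.9) with (3.9) gives a fact needed later:

$$R(\kappa,z)\ge S(\kappa,z).\tag{3.12}$$

PROOF OF INEQUALITY 1.2. Fix a sample with $N(C)=x\ge\mu+zs$. For $0\le j\le x$, keep a uniformly chosen set of $j$ of the points in $C$, and resample the other $x-j$ uniformly in the complement of $C$. Let $\bar Q(j)$ be the mean of $Q$ after this operation.

Among $r$ given points of $C$, the chance that exactly a specified $i$ are kept is $(j)_i(x-j)_{r-i}/(x)_r$. Hence $\bar Q$ is a polynomial of degree at most $k$, and $\bar Q(x)=Q$.

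The operation sends the law of the sample given $N(C)=x$ to its law given $N(C)=j$. Applying (3.6) to $\bar Q$ and averaging gives

$$E(|Q|\mid N(C)=x)\le K(x)E|Q|.$$

For $x\le\mu-zs$ the same bound follows by moving points into $C$. Now use (3.7). □

The last inequality is a routine chaining bound. Below, $K_0,K_1,\dots$ denote constants.

**INEQUALITY 3.1.** *In a $k$-wise array, for even $r$ with $4\le r\le k$ and for $r/n\le t\le1$,*

$$(E\,\omega_n(t)^r)^{1/r}\le K_0\,r^{1/2}t^{1/2-1/r},\tag{3.13}$$

*where $K_0$ is absolute.*

PROOF. Choose $2^{-j_0}\in[t,2t)$ and $2^{-j_1}\in[r/n,2r/n)$. An interval of length at most $t$ is sandwiched between its inner and outer approximations on the grid of mesh $2^{-j_1}$. By monotonicity of $N$, passing to these costs at most $4rn^{-1/2}\le4(rt)^{1/2}$. Each approximation is a union of at most three dyadic intervals from each level $j_0\le j\le j_1$.

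The $r$th central moments of the counts are binomial. By Bernstein's inequality, the maximum of $|U_n|$ over level $j$ therefore has $L^r$ norm at most $K_12^{j/r}(r2^{-j})^{1/2}$. Sum over $j$. □

## 4. Proof of theorems

The results of Section 3 hold along any sequence of sample sizes and parameters satisfying (1.2). By passing to subsequences, they hold uniformly when the limiting parameters range over a compact set on which the hypotheses hold.

In particular, consider intervals of length $\theta a$, with deviations still measured in units of $s$. Then $(c,w)$ becomes

$$(c_\theta,w_\theta)=(bv/2,\ (2\theta v)^{1/2})\ \text{ if } b^2v\le2\theta,\qquad(c_\theta,w_\theta)=(bv-\theta/b,\ 2\theta/b)\ \text{ otherwise}.$$

The resulting $\zeta_\theta$ increases in $\theta$, and the integrand of $R_\theta$ is nonincreasing in $\theta$. Both $\zeta_\theta$ and $R_\theta$ are continuous in $\theta$.

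PROOF OF THEOREM 1.1.

*Discretization and the upper bound.* This step uses only (1.2) and $L\ge\log(1/a)$. Fix a large integer $D$ and a dyadic grid with mesh in $(a/2D,a/D]$. A *window* is a nonempty grid interval of length at most $(1+2/D)a$. There are $O(e^L)$ windows. Let $\Omega_n^D$ be the maximum of $|N(C)-n|C||/s$ over windows. We claim that

$$\Omega_n\le\Omega_n^D+\delta_D\tag{4.1}$$

outside an event of probability exponentially small in $L$, where $\delta_D\to0$ as $D\to\infty$.

If $b>0$, monotonicity of $N$ gives (4.1) with $\delta_D=3/(bD)$. If $b=0$, the error is at most $2\omega_n(a/D)/(aL)^{1/2}$. Apply (3.13) with $r$ the largest even integer not exceeding $k\wedge L$. The error then exceeds $K_2D^{-1/2}$ with probability at most $e^{-r}$, where $K_2$ depends only on $\kappa$.

If $z>z^+$ and $D$ is large, then $R_\theta(\kappa,z-\delta_D)>1$ for all $\theta\le1+2/D$. Inequality 1.1 and a union bound give, for some $\gamma>0$ and all large $n$,

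$$P(\Omega_n>z)\le e^{-\gamma L}.\tag{4.2}$$

*The lower bound.* Fix $0<y<z^-$ and write $y=\zeta(v)$, so that $v<\kappa/2$. Take $\delta>0$ with $I(y+\delta)<1$. Put

$$(m,\alpha)\equiv\begin{cases}(\lfloor vL/2\rfloor,\ 0)&\text{if }b^2v\le2,\\(\lfloor\mu\rfloor,\ \lfloor vL\rfloor-2\lfloor\mu\rfloor)&\text{otherwise.}\end{cases}$$

With $r\equiv\lfloor L^{1/2}\rfloor$, define

$$p\equiv r^{-1/2}\sum_{m-r<j\le m}p_j,\qquad Q(x)\equiv\mu^{-\alpha}(x)_\alpha\,p(x-\alpha)^2,\qquad\bar x\equiv\alpha+\mu+m+2(m\mu)^{1/2}.$$

Then $\deg Q\le vL$ and $\bar x=\mu+(y+o(1))s$. By (3.10), $Q\varpi$ is a probability law.

Expand $(x-\bar x+\alpha)p(x)$ by the recurrence

$$xp_j=((j+1)\mu)^{1/2}p_{j+1}+(\mu+j)p_j+(j\mu)^{1/2}p_{j-1}.$$

Four coefficients are $O(sr^{-1/2})$, and the remaining $r-2$ are uniformly $o(sr^{-1/2})$. Hence

$$\text{(a)}\qquad\sum_x(x-\bar x)^2Q(x)\varpi(x)=o(s^2).$$

Let $N_i\equiv N((i-1)a,ia]$ and $Y_i\equiv Q(N_i)\,[1-(N_i-\bar x)^2/(\delta s)^2]^+$. Dropping the positive part gives a polynomial minorant of $Y_i$ of degree at most $k$. Since $aL\to0$, it follows from (a), (3.4) and (3.5) that $EY_i\ge1-o(1)$. Since $2\deg Q\le k$, we also have

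$$\text{(b)}\qquad EY_i\le1+o(1),\qquad EY_iY_j\le EQ(N_i)Q(N_j)\le1+o(1)\quad(i\ne j).$$

It remains to control $EY_i^2$. Let $x_+\equiv\lceil\bar x+\delta s\rceil$. The zeros of $p_j(\cdot-\alpha)$, $j\le m$, are real and at most $\bar x$. So $|p_j(x-\alpha)|\le p_j(x_+-\alpha)$ whenever $|x-\bar x|\le\delta s$. Lemma 3.2, applied in degree $\lfloor vL\rfloor$, now gives

$$\text{(c)}\qquad Y_i\le Q(x_+)\le\exp\{LR(v,y+\delta)+o(L)\}=o(1/a),$$

because $R(v,y+\delta)\le I(y+\delta)<1$. By (b) and (c),

$$P\Big(\sum Y_i>0\Big)\ge\frac{(E\sum Y_i)^2}{E(\sum Y_i)^2}\to1.$$

On this event $\Lambda_n\ge y-\delta-o(1)$. This completes the proof of (1.6). In particular, independent rows give the limit $z_*$.

*An array attaining $z^+$.* We may suppose $\kappa<\kappa_*$. Fix $z\in(\zeta(\kappa),z^+)$ and put $M\equiv\lceil L\rceil$. Cut $(0,1]$ into $\lfloor1/(Ma)\rfloor=e^{L-o(L)}$ consecutive blocks of length $Ma$ and a remainder. Assign the labels to these pieces independently, with probabilities equal to the lengths.

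Call a block regular if its count $n'$ satisfies $|n'-M\mu|\le L^{3/4}s$. By Chebyshev's and Markov's inequalities, at least half of the blocks are regular with probability tending to one.

Given the assignment, fill the pieces independently. In a regular block use the construction (3.11), with sample size $n'$ and with $C$ the first subinterval of length $a$. Elsewhere use independent uniform points. This is a $k$-wise array.

In a regular block $n'/M=\mu+o(s)$. So its first subinterval has count $\mu+(z+o(1))s$ with probability at least $\exp\{-LR(\kappa,z)-o(L)\}$. Since $R(\kappa,z)<1$, we get $\Lambda_n\ge z-o_p(1)$. Let $z\uparrow z^+$ slowly with $n$ and use (1.6).

*An array attaining $z^-$.* We may suppose $\kappa<2\kappa_*$. Fix $z>\zeta(\kappa/2)$, and take $D$ so large that $\zeta_{1+2/D}(\kappa/2)<z$. Put $d\equiv\lfloor k/2\rfloor$. We first remove the large oscillations while keeping $d$-wise independence. We then raise $d$ to $k$ by mixing in a law of vanishing weight.

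Choose $\ell=2^{-J}\in[La,2La)$, so that $J=O(L)$. A *block* is now a dyadic interval of length at least $\ell$. For a window $C$, let $Z(C)$ be the union of the one or two blocks of length $\ell$ that meet $C$. Let $B(C)$ be the smallest block containing $C$; it contains $Z(C)$. Define the bad event

$$H_C\equiv\{\,|N(Z(C))-n|Z(C)||\le L^{3/4}s,\quad|N(C)-n|C||>zs\,\}.$$

There is a number $\Delta=O(L)$ with two properties: each $Z(C)$ meets $Z(C')$ for at most $\Delta$ windows $C'$, and each block equals $B(C)$ for at most $\Delta$ windows $C$.

Fix a block $B$ and any set of labels. Let $E_B$ denote expectation when the points with these labels are independent and uniform on $B$. For $C\subset B$, let $\mathscr F_C$ record which labels fall in $Z(C)$ and the positions of all the other points.

Given $\mathscr F_C$, the points in $Z(C)$ are independent and uniform there. Under the first condition in $H_C$, the conditional mean of $N(C)$ is $n|C|+o(s)$. Also $|C|/|Z(C)|\to0$. So Inequality 1.2 in degree $d$ gives a single $\gamma>0$ such that, with $\eta\equiv e^{-\gamma L}$,

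$$\text{(d)}\qquad E_B(|Q|1_{H_C}\mid\mathscr F_C)\le\eta\,E_B(|Q|\mid\mathscr F_C)\quad\text{for all }Q\in\mathscr P_d.$$

Put $\delta\equiv\eta^{1/2}$. Starting from the shortest blocks, we shall choose functions $t_B$ of the labels and positions of the points in $B$, with $|t_B|\le\delta$ everywhere. Write

$$f_B\equiv(1+t_B)\prod_{C:\,B(C)=B}(1-1_{H_C}),\qquad F_B^-\equiv\prod_{B'\subsetneq B}f_{B'},\qquad F_B\equiv f_BF_B^-.$$

The requirement is that, for every set of labels,

$$\text{(e)}\qquad E_B(QF_B)=E_BQ\quad\text{for all }Q\in\mathscr P_d.$$

Suppose this has been achieved for the proper subblocks of $B$. Conditioning on the assignment of labels to the two halves of $B$ shows that $F_B^-$ satisfies (e). For a shortest block this is trivial, since $F_B^-=1$.

Let $W\equiv\prod_{B'\subsetneq B}(1+t_{B'})$. Moving points within one set $Z(C)$ changes at most $2(J+1)$ factors of $W$. As $J\delta\to0$, it changes $W$ by a factor of at most $2$. Fix $Q\in\mathscr P_d$ and define the finite measure $\lambda(V)\equiv E_B(|Q|W1_V)$. By (d),

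$$\text{(f)}\qquad\lambda(H_C\cap V)\le2\eta\,\lambda(V)\quad\text{for }V\in\mathscr F_C.$$

For a family $\mathscr S$ of windows in $B$, let $V_{\mathscr S}$ be the event that none of their bad events occurs. We show by induction on the size of $\mathscr S$ that, for every window $C\subset B$,

$$\text{(g)}\qquad\lambda(H_C\cap V_{\mathscr S})\le4\eta\,\lambda(V_{\mathscr S}).$$

Let $\mathscr S'$ consist of those $C'\in\mathscr S$ with $Z(C')\cap Z(C)=\emptyset$. Then $V_{\mathscr S'}\in\mathscr F_C$, so by (f) the left side of (g) is at most $2\eta\lambda(V_{\mathscr S'})$. This settles the case $\mathscr S'=\mathscr S$. Otherwise the induction hypothesis applies to $\mathscr S'$ and gives

$$\lambda(V_{\mathscr S})\ge(1-4\eta\Delta)\lambda(V_{\mathscr S'})\ge\tfrac12\lambda(V_{\mathscr S'}).$$

This proves (g).

Now take $\mathscr S=\{C:B(C)\subsetneq B\}$, so that $F_B^-=W1_{V_{\mathscr S}}$. Let $H$ be the union of the $H_C$ with $B(C)=B$. Summing (g) over these windows and rearranging, we get for large $n$

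$$|E_B(QF_B^-1_H)|\le8\eta\Delta\,E_B(|Q|F_B^-1_{H^c})\le\delta\,E_B(|Q|F_B^-1_{H^c}).$$

Thus $Q\mapsto E_B(QF_B^-1_H)$ is a well-defined functional of norm at most $\delta$ on a subspace of the $L^1$ space with weight $F_B^-1_{H^c}$. The Hahn–Banach theorem supplies $t_B$ with $|t_B|\le\delta$ and

$$E_B(Qt_BF_B^-1_{H^c})=E_B(QF_B^-1_H)\quad\text{for all }Q\in\mathscr P_d.$$

This is (e), and the first stage is complete.

For $0\le j\le J$ and real $u$, define on $(0,1]^n$

$$\Phi_j^u\equiv\prod_{|B|=2^{-j}}\big[(1-u)F_B^-+uF_B\big]=\prod_{|B|=2^{-j}}F_B^-\,[1+u(f_B-1)].$$

Then $\Phi_J^0=1$ and $\Phi_{j-1}^0=\Phi_j^1$. Since $0\le f_B\le1+\delta$, the function $\Phi_j^u$ is nonnegative for $-1/\delta\le u\le1$. By (e), it is then a probability density.

Let $Q$ be a bounded function of $k$ of the points, and condition on the assignment of all labels to the blocks of length $2^{-j}$. *Since $k\le2d+1$, at most one block receives more than $d$ of these $k$ labels.* By (e), the factor of every other block can be replaced by $1$ when we integrate $Q\Phi_j^u$. Hence $\int Q\Phi_j^u$ is an affine function of $u$. It follows that

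$$\Phi_j^0\qquad\text{and}\qquad\frac1{1+\delta}\Phi_j^1+\frac\delta{1+\delta}\Phi_j^{-1/\delta}$$

have the same $k$-dimensional marginals. Applying this for $j=J,\dots,0$ shows that

$$\text{(h)}\qquad(1+\delta)^{-J-1}\Phi_0^1+\sum_{j=0}^J\delta(1+\delta)^{-(J-j+1)}\Phi_j^{-1/\delta}$$

is the density of $n$ rv's that are uniform and $k$-wise independent.

No $H_C$ occurs under $\Phi_0^1$, and $(1+\delta)^{-J-1}\to1$. Moreover, (3.13) applies to the array (h) and gives $n^{1/2}\omega_n(2\ell)=O_p(L^{1/2}s)$. So, with probability tending to one, the first condition in every $H_C$ holds and the second fails. That is, $P(\Omega_n^D\le z)\to1$.

Now use (4.1), and let $z\downarrow\zeta(\kappa/2)$ and $D\to\infty$ slowly with $n$. By (1.6), both $\Lambda_n$ and $\Omega_n$ tend to $z^-$ in probability.

*Intermediate values.* An array built for $\kappa'>\kappa$ is also a $k$-wise array, after finitely many rows are made independent. The functions $z^\pm(\kappa')$ are continuous and equal $z_*$ for $\kappa'\ge2\kappa_*$. So every point of $[z^-,z^+]$ is attained. □

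PROOF OF THEOREM 1.2. Take $L=\log n$, and fix $\tau>1$ and $0<\delta<\kappa\wedge1$. Consider the $O(\log n)$ lengths $t_i\equiv(\tau^i\varepsilon n^{-1}\log n)\wedge1$, $i\ge0$. We have

$$T_n(\varepsilon)\le\tau^{1/2}\max_i\omega_n(t_i)/(t_iL)^{1/2}.$$

For $t_i\le n^{-\delta}$, (4.2) applies uniformly at any level $z>\bar z$, since $(L/nt_i)^{1/2}\le b$. For $t_i>n^{-\delta}$, use (3.13) with $r\sim\delta\log n$. It gives $\omega_n(t_i)\le K_3(\delta t_iL)^{1/2}$ outside an event of probability $e^{-r}$, with $K_3$ absolute. Taking $\delta$ small and $\tau$ near $1$ proves the bound in (i).

Let $b'$ attain the maximum defining $\bar z$. Theorem 1.1 gives an array attaining $\bar z$ if we take $a=(\log n)/(b'^2n)$ when $b'>0$, and $a=(\log n)^2/n$ when $b'=0$.

We turn to (ii), where $z_*$ and $\kappa_*$ refer to $b$. Since $\zeta(v)\le(2v)^{1/2}+bv$, there is a $\kappa_0<2\kappa_*$ with $(2\kappa_0)^{1/2}+b\kappa_0/2\ge z_*$. For $\kappa\ge\kappa_0$, (3.2) gives $S(\kappa,z_*)=1$, and $S$ increases strictly when $b$ is lowered. By (3.12),

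$$\text{(a)}\qquad z_b^+(\kappa)=z_*\quad\text{and}\quad z_{b'}^+(\kappa)<z_*\ \text{ for }b'<b,\qquad\text{if }\kappa\ge\kappa_0.$$

If $\kappa\ge2\kappa_*$, then (a), part (i) and the lower bound for $\Lambda_n$ give $T_n(\varepsilon)\to_pz_*$.

If $\kappa<2\kappa_*$, we may increase $\kappa$ and assume $\kappa_0\le\kappa<2\kappa_*$. Choose $\tau>1$ with $\tau^{1/2}z^-_{b/\sqrt\tau}(\kappa)<z_*$. Take the array that attains $z^-$ at length $a=\tau\varepsilon n^{-1}\log n$. The intervals with $|C|\le a$ contribute at most $\tau^{1/2}z^-_{b/\sqrt\tau}(\kappa)+o_p(1)$ to $T_n(\varepsilon)$. By (i), the longer ones contribute at most $\max_{b'\le b/\sqrt\tau}z_{b'}^+(\kappa)+o_p(1)$. In view of (a), both constants are less than $z_*$. □

PROOF OF THEOREM 1.3. Assume (i) and fix $0<\gamma<\varepsilon\wedge\liminf k_n/\log n$. Apply (3.13) with $r\sim\gamma\log n$ to each dyadic $t\ge\varepsilon n^{-1}\log n$. For $K_4$ large,

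$$P\big(\omega_n(t)>K_4(t\log n)^{1/2}\big)\le n^{-2}.$$

The Borel–Cantelli lemma gives (ii).

Next, for such $t\le\frac12$, let $r$ be the least even integer that is at least $4\vee\gamma\log(1/t)$. For $u>1$, (3.13) gives

$$P\big(\omega_n(t)>K_5u(t\log(1/t))^{1/2}\big)\le t^{\gamma\log u}.$$

Summing over dyadic $t$ shows that the supremum of $|U_n(C)|/(|C|\log(1/|C|))^{1/2}$ over the intervals in (iii) is $O_p(1)$. By Lévy's modulus of continuity the same holds for $U$. Since $q$ is admissible, the intervals with $|C|\le\theta$ contribute arbitrarily little to (iii) when $\theta$ is small. Uniform convergence handles the others.

Now suppose (i) fails. Take $a_n=n^{-1}\log n$, so that $b=1$. By (1.4), $z^+(\kappa)\to\infty$ as $\kappa\downarrow0$. Theorem 1.1 therefore gives a sparse sequence $n_i$, and rows that are $(k_{n_i}\vee i)$-wise independent, such that $P(\Lambda_{n_i}\ge i)\ge1-1/i$. Make all other rows independent. Then $T_{n_i}(1)\to_p\infty$, so (ii) fails.

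For this array the finite-dimensional laws of $U_n$ converge to those of $U$ by the method of moments. Tightness follows from (3.13) with $r=4$. By Skorokhod's representation theorem, the rows can be realized so that $U_n\to U$ uniformly a.s.

We may assume that $u_i\equiv\log(1/a_{n_i})$ satisfies $u_1\ge2$ and $u_{i+1}\ge u_i+2$. Let $g$ be piecewise linear with $g(u_i)=i$. Put $q^2(t)\equiv t\log(1/t)\,g(\log(1/t))$ for $t\le a_{n_1}$, and let $q$ be constant thereafter. Since $g'/g\le\frac12$, this $q$ is admissible.

With probability tending to one, some interval of length $a_{n_i}$ has $U_{n_i}(C)/q(|C|)\ge i^{1/2}$. On the other hand, $U(C)/q(|C|)\to0$ uniformly over such intervals. So (iii) fails. □
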